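\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\hGA}{\mathbf{\Gamma}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\reach}{\mathfrak{reach}_\Sigma}
\newcommand{\M}{\mathcal M}

\title{\LARGE \bf Exact Reachable Sets of Coherently Controlled Thermal Spins\\ above a Dephasing Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine reachable sets of Markovian spin systems of arbitrary dimension at non-zero temperature. The spins have equidistant levels, switchable bath contact and permanent dephasing, and they are under fast and full unitary control.
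\begin{itemize}
\item[(i)] For a single spin, the closure of the set reachable with a given contact time consists of the states majorised by the freely relaxed, sorted initial spectrum. For positive dephasing rates, this holds for all initial states and contact times if and only if the rate is at least twice the thermal excitation rate.
\item[(ii)] For a register whose coupled spins share one level spacing and dephase at least at the decay rate, the closure of the reachable set consists of the states majorised by an explicit vector $z$, provided the initial state is among them. For given register size and Boltzmann ratio, $z$ depends only on the least common multiple of the dimensions of the coupled spins.
\end{itemize}
Neither threshold depends on the dimension. Both results rest on isoperimetric inequalities for projections.
\end{abstract}

\section{INTRODUCTION}

A heat bath allows a controlled quantum system to change its spectrum, and hence to be cooled or initialised. The basic control-theoretic question is which states can be prepared in this way.

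Dirr, vom Ende and Schulte-Herbr\"uggen \cite{DES19}, building on \cite{BWS16}, approached the question through a \emph{toy model}, in which diagonal states are alternately permuted and relaxed. At temperature $T=0$ they showed that every state can be approximated, both for a single spin and for a register with one damped spin. At $T>0$ they bounded the toy-model trajectories starting in the Gibbs state, and asked about other initial states. Later work gave polytopes enclosing the toy-model trajectories of any initial state and solved the toy model for three levels \cite{SED20,EMDS23}. These bounds do not cover the quantum system itself, whose controls can create coherences. Its spectrum obeys a differential inclusion indexed by the whole unitary group \cite{MEDS23}, and optimal cooling has been worked out for particular systems with at most four levels \cite{STK04,Mal24}.

Here we obtain exact reachable sets of the quantum system, in every dimension and in both settings of \cite{DES19}. We add one term to their model, namely pure dephasing. This term is invisible in the toy model and plays two roles. While the bath is off, it gives access to all majorised states, as is well known \cite{BWS16,SAZ18}. While the bath is on, it penalises coherences. Our main point is that an explicit rate, independent of the size of the spins, already removes the advantage of coherences in the situations below.

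\section{Specification of the Model}

For a spin with $n\geq2$ levels put $c_k:=k(n-k)$ and
\begin{align*}
\sigma_+&:=\sum\nolimits_{k=1}^{n-1}\sqrt{c_k}\,e_ke_{k+1}^T\,,\qquad \sigma_-:=\sigma_+^T\,,\\
J_z&:=\tfrac12[\sigma_+,\sigma_-]=\diag\big(\tfrac{n+1}2-k\big)_{k=1}^n\,.
\end{align*}
Let $\alpha=e^{-\Delta E/T}\in[0,1]$ be the Boltzmann ratio of neighbouring levels. The \emph{decay rate} and the \emph{excitation rate} are
$$
p:=\frac1{1+\alpha}\,,\qquad q:=\frac{\alpha}{1+\alpha}\,.
$$
With $\hGA_V(\rho):=\frac12(V^\dagger V\rho+\rho V^\dagger V)-V\rho V^\dagger$, the thermal dissipator of \cite{DES19} for equidistant levels is
$$
\hGA_d:=p\,\hGA_{\sigma_+}+q\,\hGA_{\sigma_-}\,.
$$
On diagonal states $\diag(x)$, with $x$ in the standard simplex $\Delta^{n-1}$, it induces the toy-model flow $\dot x=-B_0x$, that is,
\begin{equation}\label{eq:toy}
\dot x_k=f_k(x)-f_{k-1}(x)\,,\quad f_k(x):=c_k(px_{k+1}-qx_k)\,,
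\end{equation}
where $f_0=f_n=0$. Thus $f_k$ is the rate of change of $x_1+\dots+x_k$. Every solution converges to the Gibbs vector $d\propto(1,\alpha,\dots,\alpha^{n-1})$ \cite{DES19}.

A \emph{register} is a space $\mathbb C^N=\mathbb C^{n_0}\otimes\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_s}$. It has a noiseless part of dimension $n_0\geq1$ and $s\geq1$ coupled spins of dimensions $n_\nu\geq2$, all with the same $\alpha$. The control system $\Sigma$ is
\begin{equation}\label{eq:Sigma}
\begin{split}
\dot\rho=\mathcal L_t(\rho):={}&-{\rm i}\Big[H_0+\sum\nolimits_j u_j(t)H_j,\rho\Big]\\
&-\sum\nolimits_{\nu=1}^s\big(\gamma_\nu(t)\hGA_d^{(\nu)}+\kappa\,\hGA_{J_z}^{(\nu)}\big)(\rho)\,,
\end{split}
\end{equation}
where the superscript indicates the spin acted on. The controls $u_j(t)\in\mathbb R$ and $\gamma_\nu(t)\in\{0,1\}$ are piecewise constant, $H_0$ is diagonal, and $\kappa\geq0$ is the fixed \emph{dephasing rate}. As in \cite{DES19} we use

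\medskip\noindent
\textbf{Assumption FUC:} The ${\rm i}H_j$, $j\geq1$, generate $\mathfrak{su}(N)$, and the amplitudes $u_j$ are unrestricted.
\medskip

We write $\reach(\rho_0)$ for the set of states reachable from $\rho_0$. For a \emph{single spin} ($n_0=s=1$, $N=n$), $\reach(\rho_0,\tau)$ is the set of states reached with \emph{contact time} $\int\gamma_1\,{\rm d}t=\tau$. A set is \emph{invariant} if no solution of \eqref{eq:Sigma} leaves it.

A vector is \emph{sorted} if its entries are non-increasing, and $\lambda(\rho)$ denotes the sorted spectrum of $\rho$. For sorted $y\in\Delta^{N-1}$, let $\M(y)$ be the set of density matrices majorised by $y$, i.e.\ those with
$$
\sum\nolimits_{i\leq k}\lambda_i(\rho)\leq\sum\nolimits_{i\leq k}y_i\quad\text{for all }k\,.
$$
It is the convex hull of the unitary orbit of $\diag(y)$ \cite{MOA11}.

\section{Main Results}

For a single spin, the reachable set is described by one trajectory of the toy model.

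\begin{thm}\label{thm1}
Consider a single spin with $n\geq2$ and $\alpha\in[0,1]$. For an initial state $\rho_0$ put
$$
x(\tau):=e^{-\tau B_0}\lambda(\rho_0)\,,\qquad x(\infty):=d\,.
$$
Then $x(\tau)$ is sorted, and the following hold.
\begin{itemize}
\item[(a)] Let $\kappa>0$. The equality
\begin{equation}\label{eq:exact}
\overline{\reach(\rho_0,\tau)}=\M(x(\tau))
\end{equation}
holds for all $\rho_0$ and all $\tau\geq0$ if and only if $\kappa\geq2q$. In that case
\begin{equation}\label{eq:alltime}
\overline{\reach(\rho_0)}=\bigcup\nolimits_{\tau\in[0,\infty]}\M(x(\tau))\,.
\end{equation}
\item[(b)] Let $\kappa\geq0$, and fix $\rho_0$ and $\tau_*>0$. Then $\reach(\rho_0,\tau)\subseteq\M(x(\tau))$ for all $\tau\leq\tau_*$ if and only if every $y=x(\tau)$ with $\tau\leq\tau_*$ satisfies
\begin{equation}\label{eq:cone}
\kappa(y_k-y_{k+1})\geq2(qy_k-py_{k+1})\,,\quad 1\leq k<n\,.
\end{equation}
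\end{itemize}
\end{thm}

Above the threshold, approximate reachability thus amounts to $n-1$ scalar inequalities in one real variable $\tau$. Moreover, sorting once and then waiting is optimal, at every contact time, for all Schur-convex measures of purity simultaneously. For $n=2$, Eq.~\eqref{eq:alltime} gives the familiar set $\M(\lambda(\rho_0))\cup\M(d)$. That formula fails for $n=3$ \cite[Ex.~1]{DES19}, and \eqref{eq:alltime} shows what must be added to it.

For registers the answer depends on the arithmetic of the dimensions. Put $\ell:=\operatorname{lcm}(n_1,\dots,n_s)$, which divides $N$, and define $z\in\Delta^{N-1}$ by
\begin{equation}\label{eq:z}
z_{k+1}=\begin{cases}z_k&\text{if }\ell\mid k\,,\\ \alpha z_k&\text{otherwise.}\end{cases}
\end{equation}

\begin{thm}\label{thm2}
Consider a register with $0<\alpha<1$.
\begin{itemize}
\item[(a)] Let $\kappa\geq p$. Then $\overline{\reach(\rho_0)}\supseteq\M(z)$ for all $\rho_0$, and
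$$
\overline{\reach(\rho_0)}=\M(z)\quad\text{for all }\rho_0\in\M(z)\,.
$$
If $\ell=N$, this holds for every $\kappa>0$.
\item[(b)] Let $\kappa\geq p$, or let $\ell=N$ and $\kappa\geq0$. For sorted $y\in\Delta^{N-1}$, the set $\M(y)$ is invariant if and only if $y_{k+1}\leq\alpha y_k$ whenever $\ell\nmid k$.
\item[(c)] If $\ell<N$ and $0\leq\kappa<2pq$, then from every initial state one can reach states outside $\M(z)$.
\end{itemize}
\end{thm}

Both $p$ and $2pq$ tend to $\frac12$ as $T\to\infty$. For $\ell<N$ the threshold in (a) is therefore sharp in the high-temperature limit. The conditions $\kappa\geq2q$ and $\kappa\geq p$ hold at all temperatures once $\kappa\geq1$, which for a qubit means $T_2\leq T_1$.

\begin{example}
Take $m$ spins with $n$ levels each, one of them coupled, as in \cite[Thm.~2]{DES19}, and let $\kappa\geq p$. Then $z=w\otimes d$, where $w$ is geometric with ratio $\alpha^{n-1}$. The invariant set $\M(z)$ contains $I/N$. It also contains the product Gibbs state, which is approached from $I/N$ by swapping each spin to the coupled site and relaxing it. So Thm.~\ref{thm2}(a) applies to both states. Coupling further spins of the same size leaves $\ell$, and hence the closure of the reachable set, unchanged.
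\end{example}

\begin{example}
Spins of different sizes do cooperate. For a qubit and a qutrit, coupling only the qubit gives $z\propto(1,\alpha,\alpha,\alpha^2,\alpha^2,\alpha^3)$, and coupling only the qutrit gives $z\propto(1,\alpha,\alpha^2,\alpha^2,\alpha^3,\alpha^4)$. Coupling both gives $z\propto(1,\alpha,\dots,\alpha^5)$.
\end{example}

Without dephasing, the theorems still carry the toy-model bound \cite[Thm.~3]{DES19} over to all coherent controls.

\begin{corollary}\label{cor}
For a single spin with $\kappa=0$ and $0<\alpha<1$, the set $\M(d)$ is invariant. Moreover, $\reach(\rho_0,\tau)\subseteq\M(x(\tau))$ holds for all $\tau$ if and only if $\lambda_{k+1}(\rho_0)\geq\alpha\lambda_k(\rho_0)$ for all $k$.
\end{corollary}

The closest earlier results are the following. De Palma et al.\ proved that sorted diagonal (``passive'') inputs are optimal in the majorisation order for one-mode Gaussian channels \cite{DTG16} and for a class of ladders at $T=0$ \cite{DMLG16}. The latter contains the upper bound of Thm.~\ref{thm1} for $q=0$. They also showed that without dephasing this optimality fails at $T>0$, already for a qubit. Thm.~\ref{thm1} identifies, for every spin, exactly when it holds.

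For $s=1$, the vector $z$ is the limit of heat-bath algorithmic cooling \cite{SMW05,RM15,RL16}. That limit concerns unitaries alternating with \emph{complete} resets, whereas $\Sigma$ allows control during relaxation. For qubits, purities above those of algorithmic cooling were indeed found numerically in \cite{BWS16}. Thm.~\ref{thm2} shows that for $\kappa\geq p$ the limit withstands arbitrary coherent control, whatever the size of the reset spin.

\section{Relation of the Quantum System\\ to the Toy Model}

We first collect what can be done, and then give a criterion for what cannot. Call a state \emph{approachable} if it lies in the closure of the reachable set, with a prescribed contact time where one is named. The propagators of \eqref{eq:Sigma} are trace-norm contractions, so approachable transfers can be concatenated, and their contact times add.

A \emph{fibre} of spin $\nu$ is the span of $n_\nu$ product basis vectors that agree in all other factors. Suppose all $u_j$ vanish and only the bath of spin $\nu$ is on. Then a diagonal state stays diagonal and follows \eqref{eq:toy} on each fibre of that spin.

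\begin{lemma}[cf.~\cite{BWS16,SAZ18}]\label{lem:inner}
With all baths off, every unitary conjugate of $\rho$ is approachable from $\rho$. If $\kappa>0$, so is every element of $\M(\lambda(\rho))$.
\end{lemma}

\begin{proof}
By FUC, each element of $SU(N)$ is a finite product of factors $e^{-{\rm i}\theta H_j}$ \cite{JS72}. Such a factor is approximated by applying the amplitude $\theta/\varepsilon$ for a time $\varepsilon\to0$.

Let $e,e'$ be neighbouring basis vectors in a fibre of spin~$1$. Place any two eigenvalues on $(e\pm e')/\sqrt2$ and the others on the remaining basis vectors. With all controls zero, only the coherence between $e$ and $e'$ changes, and its modulus is multiplied by $e^{-\kappa t/2}$. Hence the two eigenvalues can be moved towards their mean by any amount, while the others stay fixed. Every majorised spectrum results from finitely many such steps and permutations \cite[Ch.~2]{MOA11}.
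\end{proof}

Let $\psi=(\psi_1,\dots,\psi_N)$ be an orthonormal basis and $1\leq k<N$. Let $P$ project onto the span of $\psi_1,\dots,\psi_k$, and put $Q:=I-P$. For $y\in\mathbb R^N$ we call
$$
\tr\Big(P\,\mathcal L_t\big(\textstyle\sum_iy_i\psi_i\psi_i^\dagger\big)\Big)
$$
the \emph{flux} of $y$ across the cut $k$ in the basis $\psi$. Write $V_{il}:=\psi_i^\dagger V\psi_l$. The Hamiltonian does not contribute to the flux, and a term $-\hGA_V$ contributes
\begin{equation}\label{eq:genflux}
\sum\nolimits_{i\leq k<l}\big(y_l|V_{il}|^2-y_i|V_{li}|^2\big)\,.
\end{equation}
For sorted $y$, a spin whose bath is off therefore contributes at most $0$. A spin whose bath is on contributes
\begin{equation}\label{eq:flux}
\begin{split}
\Phi_k(y,\psi):=\sum_{i\leq k<l}\Big[&(py_l-qy_i)\,|(\sigma_+)_{il}|^2\\
&+(qy_l-py_i)\,|(\sigma_-)_{il}|^2\\
&+\kappa(y_l-y_i)\,|(J_z)_{il}|^2\Big]\,.
\end{split}
\end{equation}
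With $\|\cdot\|_2$ the Hilbert--Schmidt norm, set
\begin{gather*}
a_\pm:=\|P\sigma_\pm Q\|_2^2\,,\qquad a_z:=\|PJ_zQ\|_2^2\,,\\
\omega_+:=qy_k-py_{k+1}\,,\qquad\omega_-:=py_k-qy_{k+1}\,,\\
\omega_z:=\kappa(y_k-y_{k+1})\,.
\end{gather*}
For sorted $y\in\Delta^{N-1}$ one has $\omega_-\geq|\omega_+|$ and $\omega_z\geq0$, and \eqref{eq:flux} gives
\begin{equation}\label{eq:crude}
\Phi_k(y,\psi)\leq-(\omega_+a_++\omega_-a_-+\omega_za_z)\,.
\end{equation}
In this notation, condition \eqref{eq:cone} reads $\omega_z\geq2\omega_+$.

Differential inequalities for sums of eigenvalues are used in \cite{DTG16,DMLG16}; see also \cite{Yuan10,Mal24}. We need the following version.

\begin{lemma}\label{lem:comp}
Let $\rho(t)$ solve \eqref{eq:Sigma} on $[0,t_1]$, and let $y(t)\in\Delta^{N-1}$ be a sorted Lipschitz path with $\rho(0)\in\M(y(0))$. Suppose that for almost all $t$, all $k$ and all orthonormal bases, the flux of $y(t)$ across the cut $k$ is at most $\sum_{i\leq k}\dot y_i(t)$. Then $\rho(t)\in\M(y(t))$ on $[0,t_1]$.
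\end{lemma}

\begin{proof}
Put $\lambda:=\lambda(\rho(t))$ and $g_k:=\sum_{i\leq k}(\lambda_i-y_i)$ for $0\leq k\leq N$, so that $g_0=g_N=0$. Let $g:=\max_kg_k$. These functions are Lipschitz and $g(0)=0$, so it suffices to show $\dot g\leq0$ almost everywhere.

Fix an interior time at which all functions involved are differentiable and the hypothesis holds. Choose $k$ with $g_k=g$. Then $\dot g=\dot g_k$, and we may assume $0<k<N$. Let $P$ project onto $k$ leading eigenvectors of $\rho(t)$. By Ky Fan's principle, the function
$$
t'\mapsto\sum\nolimits_{i\leq k}\lambda_i(\rho(t'))-\tr\big(P\rho(t')\big)
$$
is non-negative, and it vanishes at $t$. Hence $\sum_{i\leq k}\dot\lambda_i=\tr(K\rho)$, where $K:=\mathcal L_t^*(P)$ and $\mathcal L_t^*$ is the adjoint of $\mathcal L_t$.

By \eqref{eq:genflux} we have $PKP\leq0\leq QKQ$. Choose an orthonormal basis $\psi$ which diagonalises these two blocks, with $\psi_1,\dots,\psi_k$ in the range of $P$. Order it so that the numbers $\mu_i:=\psi_i^\dagger K\psi_i$ satisfy
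$$
0\geq\mu_1\geq\dots\geq\mu_k\,,\qquad\mu_{k+1}\geq\dots\geq\mu_N\geq0\,.
$$
Since $\rho$ commutes with $P$, the trace inequality for Hermitian matrices, applied to each block, gives $\tr(K\rho)\leq\sum_i\mu_i\lambda_i$. On the other hand, $\sum_i\mu_iy_i$ is the flux of $y$ in the basis $\psi$. With $\mu_0:=\mu_{N+1}:=0$, the hypothesis and summation by parts yield
$$
\dot g\leq\sum_{i=1}^N\mu_i(g_i-g_{i-1})=\sum_{i=0}^N(\mu_i-\mu_{i+1})(g_i-g)\,.
$$
The term $i=k$ vanishes, and all other terms are non-positive.
\end{proof}

The converse statements will come from slightly tilting a spin. For qubits, off-axis extremals of this kind are familiar from optimal control of the Bloch equations \cite{LZBGS10,Mal24}.

\begin{lemma}\label{lem:tilt}
For a single spin put $J_y:=(\sigma_+-\sigma_-)/(2{\rm i})$, $U:=e^{-{\rm i}\beta J_y}$, $\psi_i:=Ue_i$ and $h:=\sin^2(\beta/2)$. Then, for every $y\in\mathbb R^n$,
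$$
\Phi_k(y,\psi)=f_k(y)+c_k(2\omega_+-\omega_z)\,h+O(h^2)\,.
$$
\end{lemma}

\begin{proof}
The rotation acts by
\begin{align*}
U^\dagger\sigma_\pm U&=(1-h)\sigma_\pm-h\sigma_\mp+\sin\beta\,J_z\,,\\
U^\dagger J_zU&=\cos\beta\,J_z-\tfrac12\sin\beta\,(\sigma_++\sigma_-)\,.
\end{align*}
These matrices are tridiagonal, so only $(i,l)=(k,k+1)$ contributes to \eqref{eq:flux}. We get
$$
\Phi_k=-c_k\big[\omega_+(1-h)^2+\omega_-h^2+\omega_zh(1-h)\big]\,,
$$
and $-c_k\omega_+=f_k(y)$.
\end{proof}

\section{Isoperimetric Inequalities for Projections}

Let $P$ be an orthogonal projection on $\mathbb C^L\otimes\mathbb C^n$, where the spin operators act on the second factor, and let $Q:=I-P$. Define its \emph{boundary matrix}
$$
X:=\begin{pmatrix}PJ_zQ&P\sigma_+Q\\P\sigma_-Q&-PJ_zQ\end{pmatrix},
$$
so that $\|X\|_2^2=a_++a_-+2a_z$. We write $\|X\|$ for the operator norm.

\begin{proposition}\label{prop:iso}
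Let $\operatorname{rank}P\equiv r\pmod n$ with $0\leq r<n$.
\begin{itemize}
\item[(i)] One has $\|X\|_2^2\geq r(n-r)$.
\item[(ii)] If $r=0$, then $\|X\|_2^2\geq2\|X\|^2$.
\end{itemize}
\end{proposition}

By (i), no projection has a smaller boundary than the one of equal rank obtained by filling fibres one after another. If the rank is a multiple of $n$, the boundary may vanish. Part (ii) says that in this case no single mode can carry more than half of it.

\begin{proof}
Let $(e_k')$ be the standard basis of $\mathbb C^{n-1}$, and put
$$
A_0:=\sum_{k=1}^{n-1}\sqrt{n-k}\;e_k'e_k^T\,,\qquad A_1:=\sum_{k=1}^{n-1}\sqrt k\;e_k'e_{k+1}^T\,,
$$
both tensored with $I_L$. Direct computation gives
\begin{gather*}
A_0^\dagger A_0=\tfrac{n-1}2I+J_z\,,\qquad A_1^\dagger A_1=\tfrac{n-1}2I-J_z\,,\\
A_0^\dagger A_1=\sigma_+\,,\qquad A_0A_0^\dagger+A_1A_1^\dagger=nI\,.
\end{gather*}
Form the block rows $F:=(A_0P,\,A_1P)$ and $G:=(A_0Q,\,A_1Q)$, and let $Y:=FF^\dagger$. Since $PQ=0$, the identities above give
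$$
X=F^\dagger G\,,\quad GG^\dagger=nI-Y\,,\quad\tr Y=(n-1)\operatorname{rank}P\,.
$$
Thus the eigenvalues $\eta_i$ of $Y$ lie in $[0,n]$ and satisfy
\begin{equation}\label{eq:mod}
\sum\nolimits_i\eta_i\equiv-r\pmod n\,.
\end{equation}
The matrix $XX^\dagger=F^\dagger(nI-Y)F$ has the same non-zero eigenvalues as $(nI-Y)Y$. Up to zeros, the squared singular values of $X$ are therefore the numbers $\varphi(\eta_i)$, where $\varphi(\eta):=\eta(n-\eta)$.

Extend $\varphi$ from $[0,n]$ to an $n$-periodic function on $\mathbb R$. It is even. It is also subadditive: for $\eta,\eta'\in[0,n]$ with $\eta+\eta'\leq n$ one has
$$
\varphi(\eta)+\varphi(\eta')-\varphi(\eta+\eta')=2\eta\eta'\geq0\,,
$$
and the case $\eta+\eta'>n$ follows on passing to $n-\eta$ and $n-\eta'$. Now \eqref{eq:mod} gives $\sum_i\varphi(\eta_i)\geq\varphi(r)$, which is (i). If $r=0$, then for each index $j$
$$
\varphi(\eta_j)=\varphi\Big(\sum\nolimits_{i\neq j}\eta_i\Big)\leq\sum\nolimits_{i\neq j}\varphi(\eta_i)\,.
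$$
Adding $\varphi(\eta_j)$ to both sides proves (ii).
\end{proof}

Up to a factor, the map $P\mapsto Y$ is the adjoint of the one-step channel used by Lieb and Solovej for the Wehrl entropy of spins \cite{LS14}. Abreu \cite{Abr26} recently extended their inequality to states of prescribed spectrum. The case $L=1$ of (i) belongs to this circle of ideas, and no priority is claimed for it. The register theorem depends on (ii), which is non-trivial only for $L\geq2$.

\section{Proof of Main Results}

\subsection{A Single Spin}

\begin{lemma}\label{lem:sorted}
The flow \eqref{eq:toy} preserves the set of sorted vectors in $\Delta^{n-1}$. It also preserves the set on which $x_{k+1}\geq\alpha x_k$ for all $k$.
\end{lemma}

\begin{proof}
The simplex is invariant, so for the first claim it suffices to check the tangent condition at a sorted $x$ with $x_k=x_{k+1}$. There $f_k=c_k(p-q)x_k$ and $f_{k\pm1}\leq c_{k\pm1}(p-q)x_k$. Since $2c_k-c_{k-1}-c_{k+1}=2$, we obtain
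$$
\dot x_k-\dot x_{k+1}=2f_k-f_{k-1}-f_{k+1}\geq2(p-q)x_k\geq0\,.
$$
The second set is given by $f_k\geq0$ for all $k$. It is invariant because the linear system $\dot f_k=c_k(pf_{k+1}+qf_{k-1}-f_k)$ has non-negative off-diagonal coefficients.
\end{proof}

\begin{lemma}\label{lem:single}
For a single spin, let $y\in\Delta^{n-1}$ be sorted and satisfy \eqref{eq:cone}. Then $\Phi_k(y,\psi)\leq f_k(y)$ for all $k$ and all $\psi$.
\end{lemma}

\begin{proof}
By \eqref{eq:crude} it suffices to show that
$$
W:=\omega_+a_++\omega_-a_-+\omega_za_z\geq\omega_+c_k\,.
$$
Suppose first that $\omega_+\leq0$. By Ky Fan's principle,
$$
a_+-a_-=\tr\big(P[\sigma_+,\sigma_-]\big)=2\tr(PJ_z)\leq c_k\,.
$$
As $\omega_-\geq-\omega_+$, we get $W\geq\omega_+(a_+-a_-)\geq\omega_+c_k$.

Now suppose that $\omega_+>0$. We have $\omega_-\geq\omega_+$, and $\omega_z\geq2\omega_+$ by \eqref{eq:cone}. Hence Prop.~\ref{prop:iso}(i) gives
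$$
W\geq\omega_+(a_++a_-+2a_z)\geq\omega_+c_k\,.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm1}]
The vector $x(\tau)$ is sorted by Lemma~\ref{lem:sorted}. By Lemma~\ref{lem:inner}, the state $\diag(x(\tau))$ and its unitary conjugates are approachable from $\rho_0$ with contact time $\tau$.

(b) Assume \eqref{eq:cone} on $[0,\tau_*]$, and take any solution with $\tau(t):=\int_0^t\gamma_1\leq\tau_*$. Put $y(t):=x(\tau(t))$. While the bath is off, $y$ is constant and all its fluxes are non-positive. While it is on, the flux across the cut $k$ is at most $f_k(y)=\sum_{i\leq k}\dot y_i$ by Lemma~\ref{lem:single}. Lemma~\ref{lem:comp} gives the inclusion.

Conversely, suppose \eqref{eq:cone} fails for some $k$ at $y=x(\tau_0)$. By continuity we may take $\tau_0<\tau_*$. Lemma~\ref{lem:tilt} provides a basis $\psi$ with $\Phi_k(y,\psi)>f_k(y)$. Start from the approachable state $\sum_iy_i\psi_i\psi_i^\dagger$ and switch the bath on for a time $\varepsilon$. The resulting state $\rho_\varepsilon$ lies in the closure of $\reach(\rho_0,\tau_0+\varepsilon)$, and
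$$
\tr(P\rho_\varepsilon)-\sum_{i\leq k}x_i(\tau_0+\varepsilon)=\varepsilon\big(\Phi_k(y,\psi)-f_k(y)\big)+O(\varepsilon^2).
$$
For small $\varepsilon$ this is positive. So $\rho_\varepsilon$ lies outside the closed set $\M(x(\tau_0+\varepsilon))$, and the inclusion fails.

(a) If $\kappa\geq2q$, every sorted $y\in\Delta^{n-1}$ satisfies \eqref{eq:cone}, because $q\leq p$. Thus (b) gives ``$\subseteq$'' in \eqref{eq:exact}, and Lemma~\ref{lem:inner} gives ``$\supseteq$''. If $\kappa<2q$, then \eqref{eq:cone} fails for $y=e_1$ and $k=1$. By (b), Eq.~\eqref{eq:exact} then fails for pure initial states.

Finally, $x$ is continuous on the compact interval $[0,\infty]$, so the union in \eqref{eq:alltime} is compact. Each element of $\M(d)$ is a mixture of unitary conjugates of $\diag(d)$. It is therefore a limit of elements of $\M(x(\tau))$ as $\tau\to\infty$. Hence \eqref{eq:alltime} follows from \eqref{eq:exact}.
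\end{proof}

\subsection{Registers with Local Bath Coupling}

The vector $z$ is attained within the toy model. The construction combines resets of the individual spins with the two-sort step of \cite{RKM19}.

\begin{lemma}\label{lem:z}
For $0<\alpha<1$ and any $\kappa\geq0$, the state $\diag(z)$ is approachable from every initial state.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:inner} we may start from a diagonal state and permute its entries at will. Cut $x\in\Delta^{N-1}$ into consecutive blocks of length $n_\nu$, place these on the fibres of spin $\nu$, and let that spin relax. In the limit this applies a column-stochastic matrix $R_\nu$, which redistributes the mass of each block in the proportions $1:\alpha:\dots:\alpha^{n_\nu-1}$. Since $n_\nu\mid\ell$, we have $R_\nu z=z$.

The product $R:=R_1\cdots R_s$ is block diagonal with blocks of size $\ell$. All factors have positive diagonals. If $\ell\nmid k$, then some $n_\nu$ does not divide $k$, so $R_{k,k+1}$ and $R_{k+1,k}$ are positive. Each block of $R$ is therefore primitive. By the Perron--Frobenius theorem, the powers of $R$ converge to a matrix $R_\infty$ with strictly positive diagonal blocks and $R_\infty z=z$.

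Let $\pi$ exchange the entries $k$ and $k+1$ for all multiples $k<N$ of $\ell$. These transpositions are disjoint, and $\pi z=z$ by \eqref{eq:z}. The stochastic matrix $R_\infty\pi R_\infty$ has positive entries between neighbouring blocks. It also has positive entries within the first block, because $\pi$ fixes the first index. So it is primitive and fixes $z$, and its powers send every $x\in\Delta^{N-1}$ to $z$ in the limit.
\end{proof}

The difficulty in the upper bound lies at the cuts with $\ell\mid k$. There $z_k=z_{k+1}$ and $\omega_+<0$, so \eqref{eq:crude} does not exclude a positive flux. Indeed, the bath can pump population from the $(k+1)$-st eigenvector to the $k$-th. Prop.~\ref{prop:iso}(ii) shows that at least as much is lost elsewhere.

\begin{lemma}\label{lem:deg}
Let $0<\alpha<1$ and $\kappa\geq p$. Consider a coupled spin of dimension $n$ and a multiple $k$ of $n$ with $0<k<N$. Let $y\in\Delta^{N-1}$ be sorted, with $y_k\leq\alpha y_{k-1}$ and $y_{k+2}\leq\alpha y_{k+1}$. Then $\Phi_k(y,\psi)\leq0$ for every orthonormal basis $\psi$.
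\end{lemma}

\begin{proof}
Put $\zeta:=y_k$. Then $y_i\geq\zeta/\alpha$ for $i<k$, while $y_{k+1}\leq\zeta$ and $y_l\leq\alpha\zeta$ for $l>k+1$. For $i\leq k<l$ let
$$
\xi_{il}:=2-\delta_{ik}-\delta_{l,k+1}\,.
$$
Using $q=\alpha p$, we bound the three coefficients in \eqref{eq:flux}:
\begin{align*}
py_l-qy_i&\leq(p-q)\zeta\,(1-\xi_{il})\,,\\
qy_l-py_i&\leq-(p-q)\zeta\,,\\
\kappa(y_l-y_i)&\leq-\kappa(1-\alpha)\zeta\,\xi_{il}\leq-(p-q)\zeta\,\xi_{il}\,.
\end{align*}
The last line uses $\alpha^{-1}-1\geq1-\alpha$ and $\kappa\geq p$. Set $m_{il}:=|(\sigma_+)_{il}|^2+|(J_z)_{il}|^2$. It follows that $\Phi_k\leq(p-q)\zeta D$, where
\begin{align*}
D&:=a_+-a_--\sum\nolimits_{i\leq k<l}\xi_{il}m_{il}\\
&\phantom{:}=\sum_{l>k}m_{kl}+\sum_{i\leq k}m_{i,k+1}-(a_++a_-+2a_z)\,.
\end{align*}
The two sums are squared norms of a row and a column of the boundary matrix:
$$
\sum_{l>k}m_{kl}=\Big\|X^\dagger\binom{\psi_k}{0}\Big\|^2,\quad
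\sum_{i\leq k}m_{i,k+1}=\Big\|X\binom{0}{\psi_{k+1}}\Big\|^2.
$$
Hence $D\leq2\|X\|^2-\|X\|_2^2\leq0$ by Prop.~\ref{prop:iso}(ii).
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm2}]
(b) Suppose $y_{k+1}\leq\alpha y_k$ whenever $\ell\nmid k$. We apply Lemma~\ref{lem:comp} to the constant path $y$. It suffices to show $\Phi_k(y,\psi)\leq0$ for each coupled spin. If $\ell\nmid k$, then $\omega_+\geq0$, and this follows from \eqref{eq:crude}. For $\ell=N$ there are no other cuts. If $\ell\mid k$, then every $n_\nu$, $\nu\geq1$, divides $k$, while $\ell\nmid k\pm1$. So Lemma~\ref{lem:deg} applies.

Conversely, suppose $y_{k+1}>\alpha y_k$ with $\ell\nmid k$. Choose a coupled spin $\nu$ with $r:=k\bmod n_\nu\neq0$. Place consecutive blocks of $y$ on its fibres and switch on its bath. The $k$-th partial sum then grows at the rate $r(n_\nu-r)(py_{k+1}-qy_k)>0$, so the solution leaves $\M(y)$.

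(a) Lemmas~\ref{lem:z} and~\ref{lem:inner} give ``$\supseteq$''. By (b), the closed set $\M(z)$ is invariant, which gives equality for $\rho_0\in\M(z)$.

(c) By Lemmas~\ref{lem:z} and~\ref{lem:inner}, every state with spectrum $z$ is approachable. As $\M(z)$ is closed, it suffices to find a basis in which $z$ has positive flux across the cut $\ell$.

Put $n:=n_1$ and $\zeta:=z_\ell=z_{\ell+1}$, and switch on only the bath of spin~$1$. Place consecutive blocks of $z$ on the fibres of this spin, but refill the two fibres adjacent to the cut with
$$
(z_{\ell-n+1},\dots,z_{\ell-1},z_{\ell+2})\,,\quad(z_\ell,z_{\ell+1},z_{\ell+3},\dots,z_{\ell+n})\,.
$$
Tilt the first of these two fibres as in Lemma~\ref{lem:tilt}. Let $P$ project onto the vectors carrying $z_1,\dots,z_\ell$.

The projection $P$ commutes with $J_z$ of every other spin, and each remaining fibre lies in its range or in its kernel. So only the two displayed fibres contribute to the flux. The second contributes $(n-1)(p-q)\zeta$. In the first, the cut separates the values $\zeta/\alpha$ and $\alpha\zeta$, so that
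$$
\omega_+=(p-q)\zeta\,,\qquad\omega_z=\frac{\kappa}{pq}\,(p-q)\zeta\,.
$$
By Lemma~\ref{lem:tilt} and $c_{n-1}=n-1$, the total flux is
$$
(n-1)(p-q)\zeta\,\Big(2-\frac\kappa{pq}\Big)h+O(h^2)\,.
$$
For $\kappa<2pq$ and small $h>0$ this is positive.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor}]
The first claim is Thm.~\ref{thm2}(b) with $\ell=N=n$ and $y=d$. For $\kappa=0$, condition \eqref{eq:cone} reads $y_{k+1}\geq\alpha y_k$. By Lemma~\ref{lem:sorted} it holds along $x(\tau)$ as soon as it holds at $\tau=0$. The second claim therefore follows from Thm.~\ref{thm1}(b).
\end{proof}

\section{CONCLUSIONS}

We have studied equidistant spins under fast unitary control, with switchable bath contact and permanent dephasing. For a single spin with $\kappa>0$ and $\kappa\geq2q$, one trajectory of the toy model determines the closure of the reachable set of every initial state, at every contact time. The threshold $2q$ is sharp for this time-resolved description. For registers with $\kappa\geq p$ we have classified the invariant majorisation sets. The set $\M(z)$ is approachable from everywhere, and it is the closure of the reachable set of each of its points.

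Several questions remain open. Below the thresholds, and in particular for $\kappa=0$, we have shown where the classical description fails, but have not determined what replaces it in general. For registers we have not settled the range $2pq\leq\kappa<p$, nor the exact reachable sets of general initial states outside $\M(z)$. Non-equidistant levels would require a weighted version of Prop.~\ref{prop:iso}.

\end{document}
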